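# Minimax Defense of Parallel Server Systems against Falsified Queue-Length Data

Claude

*Autonomous unpublished manuscript*

**Abstract.** We study routing to $m$ parallel servers when queue-length reports cannot be trusted. At every instant an attacker may falsify the reports of a fraction $a$ of the servers, and it may change its targets at will. The defender can verify a queue length only by an audit, at a long-run rate of at most $b\le1$ per server. We assume Poisson arrivals, exponential service with rates in $[1,\mu_{\max}]$, and spare capacity $\varepsilon\in[1/m,1/4]$ per server. The rates and $a$ are known. We prove that the minimax long-run mean queue length per server lies between $c(1+R)$ and $C(R+\log(1/\varepsilon))$, where
$$R=\min\Big\{\frac a\varepsilon,\ \sqrt{\frac{\log(e+a\sqrt b/\varepsilon)}{b}}\Big\}$$
and $c,C>0$ depend only on $\mu_{\max}$. This determines the value up to a constant factor whenever $R\ge\log(1/\varepsilon)$. In that range, auditing at any rate below $(\varepsilon/a)^2$ gains at most a constant factor. The upper bound is attained by explicit rules that store a few numbers per server. The lower bound holds for all defenders, with arbitrary memory and adaptive audits.

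**Index terms:** Cyber-physical security, load balancing, partial observation, stochastic games.

## I. Introduction

### A. Motivation

Dynamic routing keeps a heavily loaded server system fast because the router knows which queues are short. An attacker who can alter this information can send work to a congested server, or hide an idle one.

Zhan and Jin [1] model this threat as a zero-sum game in which both attack and defense are costly. Data falsification is among their motivating attacks, yet their defender acts on the true queue lengths. They list partial observation as future work.

Under falsification, the data that would tell the defender when to act are the data under attack. Three questions follow.

1. How much are reports worth when an unknown, changing subset of them is false?
2. How often must they be verified?
3. How expensive must an attack be before it stops paying?

We answer these questions for the long-run average cost.

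### B. Related work

Security games for shortest-queue routing were developed by Tang et al. [2] and Xie et al. [3], and learning methods for them appear in [1], [4]. In these models an attack misroutes a job, and a state-dependent defense reads the true state. In our model the attack changes the reports, and the defender chooses the route.

Load balancing with old or infrequent information is well studied [5]–[7]. There the information is truthful, which corresponds to our extreme case $a=1$, where only audits are informative. The scale $b^{-1/2}$ in $R$ is the familiar fluctuation of a queue between two observations. Los and Sauerwald [8] study adversarially perturbed load comparisons in balls-into-bins processes, which have no service and hence no lost capacity. We know of no earlier matching bounds for queues with arbitrary false reports and costly verification.

We borrow several ideas. Limiting the number of corrupted sensors is standard in secure estimation [9], and letting the corrupted set move follows Ostrovsky and Yung [10]. Our attack is a queueing version of the replay attack [11]. The defense uses a leaky bucket [12] and the rule of always relieving the largest counter [13]. The analysis uses Lyapunov drift and unused service, as in [14].

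### C. Our contributions

Under the assumptions in the abstract, we obtain the following.

1. A rule without audits keeps the mean queue length at $O(a/\varepsilon+\log(1/\varepsilon))$ against every attacker. In comparison, random routing that ignores the reports gives order $1/\varepsilon$. Joining the shortest reported queue can be destabilized when $\varepsilon<a<1$.
2. A rule with periodic audits and a lower bound for all defenders give the full trade-off $R$, including its logarithm, up to constant factors and an additive $O(\log(1/\varepsilon))$.
3. In a cost-aware game where the attacker first buys its fraction $a$, the price that deters attacks is of order $1/\varepsilon$, provided audits are not very cheap.

The main difficulty is that the attacker can move. It can watch all queues and lie only where chance has already helped it. It can also overfill a server with a brief lie and leave.

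Section II gives the model and the algorithms. Section III proves the main theorem. Section IV treats costs, and Section V concludes.

## II. Model and Algorithm

### A. System and players

Jobs arrive in a Poisson stream of rate $\lambda$ and are routed on arrival. Server $i$ has a Poisson service clock of rate $\mu_i$, and each tick removes a job if one is present. Let $x_i(t)$ be its number of jobs, with $x(0)=0$. A bar denotes an average over servers, as in $\bar x=\|x\|_1/m$.

**Assumption 1.** The rates are known, $1\le\mu_i\le\mu_{\max}$, and $\lambda=\sum_i\mu_i-\varepsilon m$ with $1/m\le\varepsilon\le1/4$.

The *attacker* chooses reports $y_i(t)\in\mathbb Z_{\ge0}$, which are right-continuous and change finitely often in bounded time. It sees the entire past, but not future clocks or coin tosses. Writing $\chi_i=\mathbf 1\{y_i\ne x_i\}$, its only constraint is
$$\bar\chi(t)\le a\quad\text{for all }t,$$
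where $a\in\{0,1/m,\dots,1\}$ is known to the defender.

The *defender* sees the reports, the arrivals and its own past decisions, and may route each job to any server. It may also audit any server at any time, which reveals that server's true queue length. A defender is *$b$-admissible* if, against every attacker,
$$\limsup_{t\to\infty}\frac{\mathbb E[\text{number of audits in }[0,t]]}{mt}\le b.$$

Trusting the reports is unsafe. Suppose $\varepsilon<a<1$ and jobs join the shortest reported queue. The attacker can make $am$ fixed servers always look longest, and the remaining capacity is then less than $\lambda$.

### B. Security game

**Definition 1.** The minimax queue length is
$$J^*(a,b)=\inf_{b\text{-admissible defenders}}\ \sup_{\text{attackers}}\ \limsup_{t\to\infty}\frac1t\int_0^t\mathbb E\,\bar x(s)\,ds.$$

Throughout, $c$ and $C$ denote positive constants that depend only on $\mu_{\max}$ and may change between lines. We fix
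$$\kappa=6\mu_{\max}+3,\qquad \varepsilon_1=\frac{\varepsilon}{10^5\kappa},\qquad \sigma(z)=\min\{1,\max\{0,z\}\}.$$

### C. Routing algorithms

Both algorithms compute a correction $\delta_i(t)\in[-\frac14,\frac14]$ for each server and maintain a common target level $h$:
$$\lambda_i=\mu_i-\varepsilon+\delta_i-\bar\delta,\qquad \dot h=-\varepsilon-\bar\delta,\qquad h(0)=0.\tag{1}$$
The $\lambda_i$ are positive and sum to $\lambda$. A job arriving at time $t$ goes to server $i$ with probability $\lambda_i(t-)/\lambda$. We write $\xi_i=x_i-h$ for the true deviation from the target and $r_i=y_i-h$ for the reported one.

**Algorithm 1 (no audits).** Let $\alpha=\max\{a,\varepsilon\log(1/\varepsilon)\}$. If $\alpha$ exceeds a small constant $\alpha_0=\alpha_0(\mu_{\max})$, use $\delta\equiv0$. Otherwise set
$$\eta=\frac{\varepsilon_1}\alpha,\quad \ell=\frac\kappa\eta,\quad L=\log\Big(1+\frac1\alpha\Big),\quad u=4L\eta,\quad \beta=2+\ell\log\Big(1+\frac1{\kappa\alpha}\Big).$$

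1. *Ledger.* Keep $v_i(t)=\sup_{s\le t}\int_s^t(\lambda_i-\mu_i+\varepsilon_1)$.
2. *Rests.* There are $\lceil\varepsilon m\rceil$ slots. A free slot takes the non-resting server with the largest $v_i$, possibly the one it has just released. It rests that server for time $v_i+1$, evaluated at selection. Simultaneous releases are handled one at a time. Let $\rho_i$ indicate that server $i$ is resting.
3. *Loans.* Keep $g_i$, with $g_i(0)=0$ and $\dot g_i=p_i-s_i$. A resting server has $p_i=s_i=0$. For the others,
$$s_i=2\eta\,\sigma(g_i-r_i-1),\qquad p_i=\begin{cases}u\,\sigma(-r_i),&g_i<\beta,\\ \min\{u\,\sigma(-r_i),s_i\},&g_i=\beta.\end{cases}$$
4. *Correction.* Use $\delta_i=p_i-\eta-\rho_i/16$.

Between changes of reports and rests, $(h+\bar g,g)$ solves a Lipschitz differential equation reflected at $g_i=\beta$. The rule is therefore well defined.

A server that reports a short queue receives extra jobs quickly, but only as a loan. The loan is written off slowly, and only while the reports continue to justify it. A large gain for the attacker thus requires a long lie. Rests limit the damage of long lies.

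**Algorithm 2 (periodic audits).** Given $\ell_0$ with $32\kappa\log(1/\varepsilon)\le\ell_0\le a/\varepsilon$, set
$$\Lambda=\log\Big(e+\frac a{\varepsilon\ell_0}\Big),\quad \theta=\frac\Lambda{\ell_0},\quad N=\frac{\ell_0^2}\Lambda,\quad L=\log\Big(1+\frac1a\Big),$$
$$\eta=\frac{4\kappa}{\ell_0},\quad u=\frac{\kappa L}{\ell_0},\quad \gamma=\eta+\kappa\theta,\quad \beta=\frac1\theta\log\Big(1+\frac\theta{\varepsilon_1}\Big).$$

1. Audit every server at times $0,N,2N,\dots$. Until its next audit, call a server *low* if the audit found $\xi_i<0$, *high* if it found $\xi_i>\beta$, and *middle* otherwise.
2. Use $\delta_i=p_i-\eta+\gamma\mathbf 1\{i\text{ low}\}$, where $p_i=u\,\sigma(-r_i)\mathbf 1\{i\text{ not high}\}$.

In both algorithms $L\le2\log(1/\varepsilon)$, and in the second also $\Lambda\le2\log(1/\varepsilon)$. Hence $\eta\le u\le1/8$ in Algorithm 1 and $u+\gamma\le1/4$ in Algorithm 2. In particular $|\delta_i|\le1/4$, as required.

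## III. Performance Analysis

**Theorem 1.** *Under Assumption 1, for all $a\in\{0,1/m,\dots,1\}$ and $b\in[0,1]$,*
$$c\,(1+R)\le J^*(a,b)\le C\Big(R+\log\frac1\varepsilon\Big),\qquad R=\min\Big\{\frac a\varepsilon,\sqrt{\frac{\log(e+a\sqrt b/\varepsilon)}b}\Big\},$$
*where $R=a/\varepsilon$ if $b=0$. The constants depend only on $\mu_{\max}$. The upper bound is attained by Algorithm 1 or Algorithm 2.*

The proof has four parts. Section III-A reduces the upper bound to one estimate on idleness and one on long queues. Sections III-B and III-C verify them for the two algorithms. Section III-D constructs the attack.

### A. Drift estimates

Let $\iota_i=\mu_i\mathbf 1\{x_i=0\}$ be the rate of unused service. Under (1),
$$d\xi_i=(\delta_i+\iota_i)\,dt+dM_i,\qquad d\bar x=(\bar\iota-\varepsilon)\,dt+d\bar M.\tag{2}$$
Each $M_i$ is a martingale with jumps $\pm1$ at total rate at most $\kappa/3$. Distinct $M_i$ never jump together.

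The *drift* of a process is its time derivative plus the rate-weighted sum of its jumps at arrivals and services. Suppose $dY=B\,dt\pm dM_i$ and $F'$ is locally Lipschitz. Taylor's formula gives
$$\operatorname{drift}F(Y)\le F'(Y)B+\frac\kappa6\operatorname*{ess\,sup}_{|z-Y|\le1}|F''(z)|.\tag{3}$$
If $F$ is convex, the drift is also at least $F'(Y)B$.

For a horizon $t$, write $\langle Z\rangle=t^{-1}\mathbb E\int_0^tZ\,ds$. For a quantity indexed by $i$, this includes the average over $i$. All such averages below are finite. Inequalities between them hold up to terms that vanish as $t\to\infty$. We repeatedly use one fact: a nonnegative process with drift at most $B$, whose other jumps are downward, satisfies $\langle B\rangle\ge0$.

To separate chance from falsification, define
$$G_i(t)=\sup_{s\le t}\{M_i(t)-M_i(s)-\eta(t-s)/2\}\ge0.$$
The process $G_i-M_i+\eta t/2$ is nondecreasing. Subtracting $G_i$ from a process driven by $M_i$ therefore removes the martingale term and all upward jumps, at a cost of $\eta/2$ in drift.

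**Lemma 1.** *For $0<\eta\le1$ and all $t$, $\ \mathbb E(\bar G(t)-12\kappa/\eta)_+\le12\kappa/(\eta m)$.*

The proof is in the Appendix.

Our potentials are smoothed positive parts. Take $0\le\theta\le\theta_1\le1$ with $\theta_1>0$, and $0<\alpha\le1$. Let $\psi=\psi[\theta_1,\theta,\alpha]$ be the convex $C^1$ function that vanishes on $(-\infty,0]$, solves
$$\psi''=\min\{\theta_1\psi'+\varepsilon_1,\ \theta\psi'+\varepsilon_1/\alpha\}$$
until $\psi'$ reaches 1, and is affine afterwards. Its *width* is the point where $\psi'$ reaches 1. Put $\varphi[\theta]=\psi[\theta,\theta,1]$.

**Lemma 2.** *If $dY=B\,dt\pm dM_i$ and $k=\psi'(Y)$, then*
$$\operatorname{drift}\psi(Y)\le kB+\kappa\min\{\theta_1k+\varepsilon_1,\ \theta k+\varepsilon_1/\alpha\}.\tag{4}$$
*The width of $\psi$ is at most*
$$\frac{\log(1+1/\alpha)}{\theta_1}+2\int_0^1\frac{dz}{\theta z+\varepsilon_1/\alpha}.$$
*The width of $\varphi[\theta]$ equals $\theta^{-1}\log(1+\theta/\varepsilon_1)$, and $\varphi[\theta]$ is at most $1/\theta$ there.*

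*Proof.* Each expression in the minimum is nondecreasing and has logarithmic derivative at most 1. It therefore grows by at most a factor $e$ over a unit interval, and (3) gives (4).

The width is $\int_0^1dz/\min\{\theta_1z+\varepsilon_1,\theta z+\varepsilon_1/\alpha\}$. For $z\le\varepsilon_1/(\alpha\theta_1)$, bound the integrand by the sum of the two reciprocals. For larger $z$, bound it by $2/(\theta z+\varepsilon_1/\alpha)$. The claims on $\varphi$ follow by solving $\varphi''=\theta\varphi'+\varepsilon_1$. ∎

**Lemma 3.** *Consider a rule of the form (1), with $0<\eta\le1$ and $\ell\ge1/\eta$. Suppose there are adapted processes $\Phi_i\ge0$ and $\Gamma\ge0$ with the following properties.*

*(H1) $\Phi_i$ jumps by at most 2 in absolute value when $x_i$ jumps. Otherwise it is absolutely continuous, apart from downward jumps. Moreover $\Phi_i\le3\ell$ when $h<\ell$, and*
$$\operatorname{drift}\bar\Phi\le\varepsilon/2-\bar\iota\,\mathbf 1\{h\ge\ell\}.$$

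*(H2) $\bar\xi\le\bar G+\Gamma$, and $\Gamma(t)-\varepsilon t$ is nonincreasing.*

*Then $X=\bar x+\bar\Phi$ satisfies $\langle X\rangle\le5\langle\Gamma\rangle+C\ell$.*

*Proof.* By (2) and (H1), the drift of $X$ is at most $-\varepsilon/2+\mu_{\max}\mathbf 1\{h<\ell\}$. Let
$$Y=\Gamma+(4+12\kappa)\ell,\qquad H=(\bar G-12\kappa/\eta)_+.$$
When $h<\ell$, we have $X=h+\bar\xi+\bar\Phi\le Y+H$.

Consider the $C^1$ function
$$V(X,Y)=\begin{cases}2Y^2,&X\le Y,\\ X^2+Y^4/X^2,&X\ge Y.\end{cases}$$
Differentiation gives
$$2(X-Y)_+\le V_X\le8(X-Y)_+,\qquad 0\le V_Y\le4Y,\qquad V_{XX}\le8.$$
Downward jumps of either argument can only decrease $V$. Queue events move $X$ by at most $3/m$ and have total rate at most $\kappa m/3$. Hence
$$\operatorname{drift}V\le-\varepsilon(X-Y)_++8\mu_{\max}H+4\varepsilon Y+12\kappa/m.$$
It follows that $\langle X\rangle\le5\langle Y\rangle+8\mu_{\max}\langle H\rangle/\varepsilon+12\kappa/(\varepsilon m)$. Lemma 1 and $\varepsilon m\ge1$ finish the proof. ∎

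### B. Defense without audits

**Lemma 4.** *Against every attacker, Algorithm 1 satisfies $\langle\bar x\rangle\le C\alpha/\varepsilon$.*

*Proof.* If $\alpha>\alpha_0$, the servers are M/M/1 queues with spare capacity $\varepsilon$, so $\langle\bar x\rangle\le\mu_{\max}/\varepsilon$. Now let $\alpha\le\alpha_0$. Note that $\ell=10^5\kappa^2\alpha/\varepsilon$ and that $\beta\le2L\ell$ for small $\alpha$. Since $\alpha L^2\to0$ as $\alpha\to0$, we can choose $\alpha_0$ so that
$$L\ge1,\quad \max\{\alpha u,\varepsilon\}\le\frac\eta2,\quad \frac{2\alpha u\beta}\eta\le\ell,\quad \varepsilon(\ell+\beta)\le1,\quad \alpha\le10^{-6}.\tag{5}$$

*Step 1: signs.* If $g_i\le0$ and $s_i>0$, then $r_i<-1$ and $p_i=u\ge s_i$. Thus $0\le g_i\le\beta$.

If $h\le0$, truthful servers have $p_i=0$, so $\dot h\ge\eta-\varepsilon-\alpha u\ge0$. Thus $h\ge0$.

Set $\zeta_i=\xi_i-g_i$. Then $\zeta_i\le\xi_i\le x_i$ and
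$$d\zeta_i=(s_i-\eta-\rho_i/16+\iota_i)\,dt+dM_i.\tag{6}$$
A truthful, non-resting server has $s_i=2\eta\,\sigma(-\zeta_i-1)$.

*Step 2: verification of (H1).* Let $\psi=\psi[u/(2\kappa),0,\alpha]$ and $\varphi=\varphi[1/\ell]$. By Lemma 2, the width of $\psi$ is at most $(\kappa/2+2)/\eta\le\ell-1$, and the width of $\varphi$ is $\beta-2$. Define
$$\Phi_i=\big[\psi(-\xi_i-1)-\psi(-\zeta_i-\beta-1)\big]+\varphi(-\zeta_i-2).$$
The bracket is nonnegative because $g_i\le\beta$. Let $k_1,k_2,k_3$ be the derivatives of $\psi,\psi,\varphi$ at the three displayed arguments. Then $k_1\ge k_2$, and $k_2>0$ forces $k_3=1$.

Unused service therefore enters the drift of $\Phi_i$ with coefficient $-(k_1-k_2+k_3)\le-k_1$. Moreover $k_1=1$ when $x_i=0$ and $h\ge\ell$.

We now bound the other drift terms. First suppose server $i$ is truthful and not resting.

- At almost every time with $g_i=\beta$, we have $\dot g_i=0$. The two arguments in the bracket then coincide and move together, so the bracket contributes zero.
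- If $g_i<\beta$, then $k_1>0$ implies $p_i=u$. Apply (4) to the first term and convexity to the subtracted term. The bracket contributes at most
$$k_1(\eta-u)+k_2\eta+k_1u/2+\kappa\varepsilon_1\le\kappa\varepsilon_1.$$
- If $k_3>0$, then $s_i=2\eta$. So $\varphi$ contributes at most $-\eta k_3+\kappa(k_3/\ell+\varepsilon_1)=\kappa\varepsilon_1$.

For any other server, the second alternative in (4) bounds the bracket by $(2+\kappa)\eta+\rho_i/16$. The term $\varphi$ contributes at most $2\eta+\rho_i/16+\kappa\varepsilon_1$. Since $\bar\rho\le2\varepsilon\le2\alpha$, these servers form a fraction at most $3\alpha$. The total is at most
$$2\kappa\varepsilon_1+3\alpha(4+\kappa)\eta+\varepsilon/4\le\varepsilon/2.$$

If $h<\ell$, the bracket is at most $\ell$, and Lemma 2 bounds the last term by $2\ell$. This proves (H1).

For later use, note that $\Phi_i\ge\psi(-\xi_i-1)\ge-\xi_i-\ell$. Hence
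$$h\le X+\ell.\tag{7}$$

*Step 3: verification of (H2).* Let $e_i=(\xi_i-G_i)_+$ and $E_i=(\zeta_i-G_i)_+$. When either is positive, the server is busy. Equations (2) and (6) give
$$de_i\le(u\chi_i-\eta/2)\mathbf 1\{e_i>0\}\,dt,\qquad dE_i\le2\eta\chi_i\,dt.$$
Also $E_i\le e_i\le E_i+\beta\mathbf 1\{e_i>0\}$. Averaging and using (5),
$$d\bar e\le\frac\eta{2\beta}(\ell+\bar E-\bar e)\,dt,\qquad d\bar E\le\varepsilon\,dt.$$
Thus $\bar e$ cannot increase while it is above $\bar E+\ell$. Consequently $\Gamma=\max\{\bar e,\bar E+\ell\}$ satisfies (H2).

The first inequality also gives $\langle\bar e\rangle\le\langle\bar E\rangle+\ell$. Since $\Gamma\le\bar e+\ell$, Lemma 3 yields $\langle X\rangle\le5\langle(\zeta_i)_+\rangle+C\ell$.

Put $P=\langle(\zeta_i)_+\chi_i(1-\rho_i)\rangle$. Applying (3) to $(\zeta_i)_+^2$ gives
$$\eta\langle(\zeta_i)_+\rangle+\tfrac1{16}\langle(\zeta_i)_+\rho_i\rangle\le2\eta P+\kappa/6.\tag{8}$$
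Therefore
$$\langle X\rangle\le10P+C\ell.\tag{9}$$
It remains to bound $P$, the excess held by falsified servers.

*Step 4: the ledger.* Let $\Theta$ be the largest ledger value among non-resting servers. We have
$$d(v_i-x_i)=(\varepsilon_1-\iota_i)\,dt-dM_i+dU_i,$$
where $U_i$ is nondecreasing and increases only when $v_i=0$. Applying (3) to $(v_i-x_i)_+^2$ gives
$$\langle v_i\iota_i\rangle\le\varepsilon_1\langle v_i\rangle+\kappa/6.\tag{10}$$

Let $K=20\kappa/\varepsilon_1$. Applying (3) to $(x_i-v_i-K-1)_+^2$ gives
$$2\varepsilon_1\langle(x_i-v_i-K-1)_+\rangle\le\frac\kappa3\langle\mathbf 1\{x_i>K\}\rangle\le\frac{\kappa\langle X\rangle}{3K}.$$
Since $(\zeta_i)_+\le x_i$ and $\bar\chi\le\alpha$ at every time,
$$P\le\alpha\langle\Theta\rangle+\alpha(K+1)+\langle X\rangle/120.\tag{11}$$

*Step 5: the rests.* Let $D_i$ be the full duration of the current rest of server $i$, and zero if it is not resting. During a rest,
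$$-\tfrac12\le\lambda_i-\mu_i\le-\tfrac1{16},\qquad\text{and hence}\qquad D_i/2-1\le v_i\le D_i.$$

The process $\Theta$ rises at speed at most 1. It never jumps upward, because a free slot takes the largest available ledger. It is below $D$ when a rest of duration $D$ starts, so it is at most $2D$ throughout that rest. Therefore
$$\Theta\le2\bar D/\varepsilon,\qquad \bar v\le\Theta+\bar D\le3\bar D/\varepsilon.\tag{12}$$
It also follows that each rest is at most three times as long as the previous rest in the same slot.

During a rest, let $\omega_i$ be the smaller of the elapsed and remaining times. Set $\omega_i=0$ otherwise. A complete rest of duration $D$ has $\int\omega_i=D^2/4$. Comparing the unfinished rest in each slot with its predecessor gives $\langle D_i\rangle\le40\langle\omega_i\rangle$.

The drift of $\omega_ix_i$ is at most $x_i\rho_i-\omega_i/16+\omega_i\iota_i$, and $\omega_i\le v_i+1$. Thus
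$$\langle D_i\rangle\le640\big(\langle x_i\rho_i\rangle+\langle v_i\iota_i\rangle+\mu_{\max}\big).$$
By (10) and (12), $640\langle v_i\iota_i\rangle\le\langle D_i\rangle/2+C$. Next, $x_i\le h+\beta+(\zeta_i)_+$, so (5), (7) and (8) give
$$\langle x_i\rho_i\rangle\le2\varepsilon\langle X\rangle+32\eta P+C.$$
We obtain $\langle D_i\rangle\le2560\,\varepsilon\langle X\rangle+40960\,\eta P+C$. By (12) and $\alpha\eta=\varepsilon/(10^5\kappa)$,
$$\alpha\langle\Theta\rangle\le5120\,\alpha\langle X\rangle+P/2+C\alpha/\varepsilon.$$

Substituting in (11) and using $\alpha\le10^{-6}$ gives $P\le\langle X\rangle/20+C\alpha/\varepsilon$. Now (9) yields $\langle X\rangle\le C\alpha/\varepsilon$. ∎

### C. Defense with audits

**Lemma 5.** *Algorithm 2 has audit rate $\Lambda/\ell_0^2$. Against every attacker, it satisfies $\langle\bar x\rangle\le C\ell_0$.*

*Proof.* The audit rate is $1/N$. Since $aL\le1$ and $\varepsilon\ell_0\le1$, we have
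$$\max\{au,\varepsilon\}\le\eta/4,\qquad \kappa\ell_0\le\gamma N\le5\kappa\ell_0.$$
Let $\psi=\psi[\theta+u/\kappa,\theta,a]$ and $\varphi=\varphi[\theta]$. The width of $\varphi$ is $\beta$. We have
$$\log(1+\theta a/\varepsilon_1)\le\log(1+10^5\kappa\Lambda e^\Lambda)\le C\Lambda.$$
By Lemma 2, the width of $\psi$ is at most $C\ell_0$. The same estimate gives $\beta\le C(1+L)\ell_0$. Let $\ell$ be the width of $\psi$ plus $\gamma N+1$, so that $\ell_0\le\ell\le C\ell_0$.

*Step 1: verification of (H1).* Define an offset $w_i\in[0,\gamma N]$ as follows. It is reset to zero at each middle or high audit and grows at rate $\gamma$ during the period that follows. It stays constant during low periods.

In all three modes, $z_i=-\xi_i-w_i-1$ has drift $-\kappa\theta-p_i-\iota_i$. Set
$$\Phi_i=\begin{cases}\varphi(z_i+\beta),&i\text{ high},\\ \psi(z_i),&\text{otherwise}.\end{cases}$$
After a middle or high audit, $\Phi_i=0$. At a low audit, $z_i$ is unchanged and $\psi(z)\le z_+\le\varphi(z+\beta)$. So audits never increase $\Phi_i$.

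Apart from unused service, (4) bounds the drift of $\Phi_i$ as follows.

- A high server contributes at most $\kappa\varepsilon_1$.
- A truthful server that is not high contributes at most $\kappa\varepsilon_1$, because $z_i>0$ implies $p_i=u$.
- A falsified server that is not high contributes at most $\kappa\varepsilon_1/a$.

The average is at most $2\kappa\varepsilon_1\le\varepsilon/2$. When $x_i=0$ and $h\ge\ell$, the potential has slope 1 in $z_i$. When $h<\ell$, we have $\Phi_i\le\ell+1/\theta\le2\ell$. This proves (H1).

*Step 2: verification of (H2).* While $h\le0$, no audit declares a server low, and $\bar p\le au$. During such a time $h$ can decrease only through low labels already assigned. These last at most $N$ and lower $h$ at speed at most $\gamma$. Hence $h\ge-\gamma N$.

Define a second offset $o_i\in[0,\gamma N]$, initially zero. It is reset to zero at each low audit, grows at rate $\gamma$ during low periods, and stays constant otherwise. Let
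$$e_i=(\xi_i-G_i-o_i-\gamma N)_+.$$
At a low audit, $e_i=0$ both before and after the reset. If $e_i>0$, the server is busy, and a truthful report gives $p_i=0$. Thus
$$de_i\le\big(u\chi_i\mathbf 1\{i\text{ not high}\}-\eta/2\big)\mathbf 1\{e_i>0\}\,dt.$$

So $e_i$ does not increase in high periods, and every other period starts with $e_i\le\beta$. Hence $e_i\le\beta+uN$ at all times, and
$$d\bar e\le\Big(au-\frac{\eta\,\bar e}{2(\beta+uN)}\Big)dt.$$
It follows that
$$\bar e\le\frac{2au(\beta+uN)}\eta\le C\,aL(1+L)\ell_0\le C\ell_0.$$
Property (H2) therefore holds with a constant $\Gamma=C\ell_0$. Lemma 3 completes the proof. ∎

### D. An attack on every defender

**Lemma 6.** *Fix a $b$-admissible defender and a period $\tau$ with $1/32\le\tau\le\varepsilon^{-2}$ and $b\tau\le1/32$. There is an attacker for which the long-run cost $J$ is infinite or satisfies*
$$\varepsilon\sqrt\tau\ge a\,e^{-9q^2/\tau},\qquad q=32\big(J+2\sqrt{\mu_{\max}\tau}\big).\tag{13}$$

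*Proof.* At the start of each period of length $\tau$, the attacker selects a fresh, uniformly random set $\mathcal A$ of $am$ servers. For each $i\in\mathcal A$ it reports a simulated queue. The simulation starts at the true queue length and receives the true arrivals, but uses an independent service clock of rate $\mu_i$. All other reports are true. Assume $J<\infty$.

*Step 1: few servers receive attention.* Call server $i$ *exposed* in a period once either of two things happens. It is audited, or its initial queue plus its arrivals in the period exceeds $\mu_i\tau+q$.

This sum is at most $S_i+x_i(\text{end})$, where $S_i$ is the number of true clock ticks in the period. By Markov's inequality, the expected fraction of servers exposed in the second way is at most
$$\big(\sqrt{\mu_{\max}\tau}+\mathbb E\bar x(\text{end})\big)/q.$$

By (2), $\mathbb E\bar x(t)+\varepsilon t$ is nondecreasing. The long-run average of $\mathbb E\bar x(\text{end})$ over periods is therefore at most $J+\varepsilon\tau\le J+\sqrt\tau$. So the second kind of exposure affects an average fraction at most $1/32$. Audits add at most $b\tau\le1/32$.

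Thus the number $n$ of exposed servers has long-run average expectation at most $m/16$.

*Step 2: attention cannot be aimed at the lies.* Condition on the full history before a period. Give every server two independent clocks, one visible and one hidden. Drive all reports by the visible clocks. Drive the true queue by the hidden clock if $i\in\mathcal A$, and by the visible clock otherwise. This produces exactly the attack above.

Call the pair consisting of $\mathbf 1\{i\in\mathcal A\}$ and the hidden clock the *mark* of server $i$. Condition also on the arrivals, the visible clocks and the defender's randomness. The defender's actions now depend on the marks only through the audited servers.

Reveal marks in order of exposure. The next exposed server, or the fact that there is none, is determined by the marks already revealed. This has two consequences. The remaining members of $\mathcal A$ stay uniformly distributed among unexposed servers. The hidden clocks of unexposed servers keep their original law, independently of $\mathcal A$.

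Each of the first $\lfloor m/2\rfloor$ exposures hits $\mathcal A$ with conditional probability at most $2a$. The expected number of exposed members of $\mathcal A$ is therefore at most
$$2a\,\mathbb En+am\,\mathbb P(n>m/2)\le4a\,\mathbb En.$$
On average over periods, at least $3am/4$ falsified servers remain unexposed.

*Step 3: they waste capacity.* An unexposed server in $\mathcal A$ wastes at least $(W-\nu-q)_+$ ticks, where $W$ is Poisson with mean $\nu=\mu_i\tau$. Stirling's bound gives
$$\mathbb P(W=j)\ge\frac{e^{-(j-\nu)^2/\nu}}{e\sqrt j},\qquad j\ge1.$$
We have $q\ge64\sqrt\nu\ge11$. The interval $[\nu+2q,\nu+3q]$ contains at least $q/2$ integers, and each satisfies $\sqrt j\le q$. Summing over them,
$$\mathbb E(W-\nu-q)_+\ge\frac q6\,e^{-9q^2/\nu}\ge10\sqrt\tau\,e^{-9q^2/\tau}.$$

By (2), the expected number of wasted ticks up to time $t$ is exactly $\varepsilon mt+m\mathbb E\bar x(t)$. Since $J<\infty$, the second term is $o(t)$ along a sequence of period endpoints. Hence
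$$\varepsilon m\tau\ge\tfrac34am\cdot10\sqrt\tau\,e^{-9q^2/\tau},$$
which implies (13). ∎

### E. Proof of Theorem 1

*Upper bound.* Lemma 4 gives $J^*\le C\max\{a/\varepsilon,\log(1/\varepsilon)\}$, which settles $b=0$. For $b>0$, put
$$\ell_0=\max\Big\{32\kappa\log\frac1\varepsilon,\ \sqrt{\frac{\log(e+a\sqrt b/\varepsilon)}b}\Big\}.$$
If $\ell_0\le a/\varepsilon$, Algorithm 2 applies. Since $\ell_0\ge b^{-1/2}$, we have $\Lambda\le\log(e+a\sqrt b/\varepsilon)$, so its audit rate is at most $b$. Lemma 5 then gives $J^*\le C\ell_0$. If $\ell_0>a/\varepsilon$, use Lemma 4. In both cases $J^*\le C(R+\log(1/\varepsilon))$.

*Lower bound.* A defender with finite cost must serve jobs at rate $\lambda\ge3m/4$, so $J^*\ge3/(4\mu_{\max})$. Let $C_0=\exp(384^2\mu_{\max})$. If $a/\varepsilon\le C_0$, this already gives the claim.

Otherwise apply Lemma 6 with
$$\sqrt\tau=\min\Big\{\frac a{C_0\varepsilon},\ \frac1{\sqrt{32b}}\Big\}.$$
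Since $a/(\varepsilon\sqrt\tau)\ge C_0$, inequality (13) gives
$$J^*\ge\frac1{192}\sqrt{\tau\log\frac a{\varepsilon\sqrt\tau}}.$$
If the first term attains the minimum, the right side is at least $ca/\varepsilon$. If the second does, it is at least $c\sqrt{\log(e+a\sqrt b/\varepsilon)/b}$. Both are at least $cR$. ∎

## IV. Cost-Aware Defense

### A. Interpretation of the bound

The quantity $R$ depends on $a$ and $\varepsilon$ only through $a/\varepsilon$. Where the bounds match, reports that are false on a fraction $a$ of servers are thus worth a factor $1/a$ in spare capacity, compared with no reports.

The two information sources barely reinforce each other. For $b\le(\varepsilon/a)^2$ we have $R=a/\varepsilon$, as if there were no audits. For larger $b$, the quality of the reports enters the order of $R$ only through a logarithm.

For example, take $a$ of order $\sqrt\varepsilon$. Without audits, the minimax queue length has order $\varepsilon^{-1/2}$. To improve that order, the defender needs an audit rate much larger than $\varepsilon$.

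### B. Price of deterrence

Suppose the attacker first buys a fraction $a$ at unit price $c_1$. The defender then buys an audit rate $b$ at unit price $c_2$. With the zero-sum accounting of [1], the value per server is
$$\mathcal V=\max_a\ \inf_{0\le b\le1}\ \{J^*(a,b)-c_1a+c_2b\}.$$

**Corollary 1.** *Let Assumption 1 hold and let $c_2\ge1$.*

1. *If $c_1\ge C/\varepsilon$, then $\mathcal V\le C\log(1/\varepsilon)$, and no audits are needed.*
2. *If $0\le c_1\le c/\varepsilon$, then*
$$c\min\Big\{\frac1\varepsilon,\,c_2^{1/3}\Big\}\le\mathcal V\le C\Big(\min\Big\{\frac1\varepsilon,\Big(c_2\log\frac1\varepsilon\Big)^{1/3}\Big\}+\log\frac1\varepsilon\Big).$$

*Proof.* Part 1 is Theorem 1 with $b=0$. For the upper bound in part 2, take the better of $b=0$ and $b=\min\{1,(\log(1/\varepsilon)/c_2^2)^{1/3}\}$.

For the lower bound, let $s_0=\min\{1/\varepsilon,c_2^{1/3}\}$. Since $\varepsilon m\ge1$, the attacker can choose $a$ with $s=a/\varepsilon\in[s_0/2,s_0]$. If $b\le s^{-2}$, then $R=s$. If $b>s^{-2}$, then $c_2b\ge s$. In both cases $J^*+c_2b\ge c's$ for a constant $c'>0$. The attacker pays $c_1\varepsilon s$, which is at most $c's/2$ when $c_1\le c'/(2\varepsilon)$. ∎

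When $c_2\gg\log^3(1/\varepsilon)$, the two regimes differ by an unbounded factor as $\varepsilon\to0$. The change occurs at an attack price of order $1/\varepsilon$, whatever the audit price in that range.

## V. Concluding Remarks

We bounded the minimax queue length of a parallel server system whose reports are falsified by a moving attacker. The bounds match up to a constant factor and an additive $O(\log(1/\varepsilon))$, uniformly in the falsified fraction, the audit rate $b\le1$, and the number of servers $m\ge1/\varepsilon$.

Several questions remain open. The constants are large, and the order is not determined when $R\ll\log(1/\varepsilon)$. The algorithms know the rates and the bound $a$, so learning them online is a natural next step. Finally, our attacker is constrained at every instant. The lower bound still applies if only its average activity is constrained, but our upper bound does not cover that case.

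## Appendix: Proof of Lemma 1

Let $0<\vartheta\le\eta/(2\kappa)$ and $Z_i=\cosh(\vartheta G_i)$. Reflection of $G_i$ at zero does not increase the drift bound (3), because $\cosh$ is even and is minimized at zero. Using $\sinh z\ge\cosh z-1$ for $z\ge0$,
$$\operatorname{drift}Z_i\le-\frac{\eta\vartheta}2(Z_i-1)+\frac{\kappa\vartheta^2}2Z_i\le-\frac{\eta\vartheta}4(Z_i-2).$$
Hence $\mathbb EZ_i\le2$ at all times.

Now fix $\vartheta=\eta/(4\kappa)$. The bound just proved, applied with $2\vartheta$, gives $\mathbb EZ_i^2\le2$. A jump of $Z_i$ has size at most $e\vartheta Z_i$, and different servers never jump together. Therefore
$$\operatorname{drift}(\bar Z-2)_+^2\le-\frac{\eta\vartheta}2(\bar Z-2)_+^2+\frac{\kappa e^2\vartheta^2}{3m^2}\sum_iZ_i^2.$$
This yields $\mathbb E(\bar Z-2)_+^2\le e^2/(3m)\le3/m$. The lemma follows from $\bar G\le\bar Z/\vartheta$ and $(\bar Z-3)_+\le(\bar Z-2)_+^2$. ∎
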